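# The critical dimension for the first projective direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first projective direction gives the best approximation of a regression function by a function of one linear combination of $d$ covariates. We determine how accurately its coefficients can be estimated when $d$ grows with the sample size $n$ and neither the single index model nor sparsity is assumed. The response is bounded, the covariates are sub-Gaussian with unknown law, and the direction is a nondegenerate, well-separated optimum. The regression function has Hölder smoothness $s\ge3$ in one covariate, whose conditional density is smooth. For $d\le n^{1-\delta}$, with $\delta>0$ fixed, the minimax rate for a coefficient is
$$n^{-1/2}+\{d/(n\log n)\}^{s-1/2}.$$
In this range, root-$n$ estimation is therefore possible exactly when $d=O(n^{1-1/(2s-1)}\log n)$. The minimax rate for the variance explained by the direction is $n^{-1/2}+\{d/(n\log n)\}^{s}$. Our estimators start from a global optimization and do not use $s$. The lower bounds hold even for covariates known to be standard normal.

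*Key words and phrases.* Projection pursuit, misspecification, growing dimension, minimax rate, bias correction.

## 1. Introduction

Let $Y$ be a response and $X=(X_1,W^T)^T\in\mathbb R^d$ a covariate vector, and put $\mu(X)=E(Y|X)$. For $t\in\mathbb R^{d-1}$, set
$$U_t=X_1+t^TW,\qquad g_t(u)=E(Y|U_t=u),\qquad \psi(t)=\tfrac12Eg_t(U_t)^2 .$$
Minimizing $E\{Y-g_t(U_t)\}^2$ is the same as maximizing $\psi$. If $\theta$ is the maximizer, $(1,\theta^T)^T$ is the *first projective direction*, and $V=\operatorname{Var}\{g_\theta(U_\theta)\}$ is the variance it explains. These quantities describe the first step of projection pursuit regression [Friedman and Stuetzle (1981)]. They remain meaningful when the single index model (SIM), $\mu(X)=g_\theta(U_\theta)$, is false.

For fixed $d$, the semiparametric least squares (SLS) estimator of $\theta$ was studied under the SIM by Ichimura (1993) and Härdle, Hall and Ichimura (1993). Without the SIM, Hall (1989) proved root-$n$ consistency for a trimmed target, Ichimura and Lee (2010) gave a limit distribution, and Akritas (2016) treated the untrimmed direction and its confidence intervals.

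The reason for projecting, however, is that $d$ is large, and theory for fixed $d$ cannot say how many covariates such inference tolerates. Results for large $d$ mostly assume an index model and a Gaussian or elliptical design; see Eftekhari, Banerjee and Ritov (2021), Sawaya, Uematsu and Imaizumi (2024) and Xu et al. (2026). Andresen and Spokoiny (2014) and Andresen (2014) study dimension restrictions for uncorrected profile estimators. For smooth parametric estimating equations, Lin et al. (2024) show that the jackknife raises the admissible dimension from about $n^{1/2}$ to about $n^{2/3}$. For the best *linear* approximation, Chang and Kuchibhotla (2026) reach $d\log^2n=o(n)$.

This paper finds the critical dimension for the first projective direction, up to constant factors. We assume a bounded response, sub-Gaussian covariates, a nondegenerate and well-separated maximum of $\psi$, and smoothness $s\ge3$ in the coordinate $x_1$, both for $\mu$ and for the conditional density of $X_1$. For $d\le n^{1-\delta}$, a coefficient of $\theta$ is root-$n$ estimable if and only if
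$$d=O\big(n^{1-1/(2s-1)}\log n\big).$$
With three derivatives, the order of smoothness used by Akritas (2016), the boundary is $n^{4/5}\log n$. Beyond the boundary, a confidence interval that is valid without the SIM must be of larger order than $n^{-1/2}$ even at some distributions that satisfy the SIM exactly.

**Remark 1.1.** The rates have a simple explanation. The data locate $\theta$ only to within $(d/n)^{1/2}$. We show that this uncertainty can hide a ridge wave whose direction is close to the optimal one and whose frequency $\omega$ is of order $(n\log n/d)^{1/2}$. Smoothness allows the wave an amplitude $\omega^{-s}$. It then adds to $\psi$ a peak of height $\omega^{-2s}$ and width $1/\omega$, which moves the maximizer by $\omega^{1-2s}$. The estimator recovers all frequencies up to a small multiple of this $\omega$.

Several ingredients come from earlier work. Estimating a Taylor polynomial from independent copies of an estimator is the method of Koltchinskii and Li (2023); see Nemirovski (2000) for its origins and Chang and Kuchibhotla (2026) for expansions of growing order. For a *known* functional of smoothness $\gamma$, Koltchinskii and Li obtain the rate $n^{-1/2}+(d/n)^{\gamma/2}$, given a base estimator whose linear forms are already root-$n$ consistent. Here $\psi$ is unknown and such a base estimator is the goal, so we build it recursively. The product form of the smoothing bias is as in Newey, Hsieh and Robins (2004). Logarithmic gains from polynomials of growing degree appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

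Section 2 constructs the estimator and Section 3 states the theorems, which are proved in Sections 4 and 5. Appendix A lists the assumptions, which define the class $\mathcal P_d(s,B)$. Appendices B–D contain the supporting proofs.

## 2. The proposed estimator

We observe $n$ independent copies of $(Y,X)$ with law $P\in\mathcal P_d(s,B)$. Fix $\delta\in(0,1/2]$, let $2\le d\le n^{1-\delta}$, and set
$$D=\max(d,\sqrt n),\quad \kappa=\delta/50,\quad J=\lceil1/\kappa\rceil,\quad q=\lceil\log^3n\rceil,\quad \lambda=n^{-5/9},\quad \varepsilon_n=(D\log n/n)^{1/2}.$$
Define
$$S_t=\{Y-g_t(U_t)\}\nabla_t\{g_t(U_t)\},\qquad Q=-\nabla^2\psi(\theta),\qquad \Sigma=Q^{-1}E(S_\theta S_\theta^T)Q^{-1}.$$
By Lemma D.1 and Assumption A4, $ES_\theta=0$ and the eigenvalues of $Q$ are bounded away from zero and infinity.

Throughout, $v,v'$ are nonrandom unit vectors, $\partial_v$ is differentiation in $t$ along $v$, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_r$ is the $L^r$ norm. Positive constants $c,C$ do not depend on $n$, $d$ or $P$. The letter $L$ denotes any quantity of the form $C(\log n)^C$. A term is *negligible* if it is $O(n^{-M})$ for every $M$. All bounds hold for large $n$, uniformly in $d$, $P$ and the unit vectors.

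The average over a batch of $m$ observations is written $\mathbb P_m$. We use the trimming functions
$$I=1\{\|W\|\le4B\sqrt D\},\qquad \chi_n(u)=\chi(u/\log n),$$
where $\chi$ is smooth, takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Assumption A1 and a $1/2$-net of the sphere give $P(I=0)\le2\cdot5^de^{-4D}$, which is negligible.

### 2.1. The SLS pilot

Let $\mathcal G$ consist of the $n^{1/4}$-Lipschitz functions that are bounded by $B$ and vanish outside $[-2\log n,2\log n]$. From a batch of size $m\asymp n$, compute
$$\tilde\psi(t)=\sup_{\gamma\in\mathcal G}\mathbb P_m\big[I\{Y\gamma(U_t)-\tfrac12\gamma(U_t)^2\}\big].$$
Let $\tilde t$ maximize $\tilde\psi$ over $\Theta=\{\|t\|\le B+1\}$. With $h=n^{-8\kappa}$, let $\tilde Q$ be a symmetric matrix minimizing
$$\sup_v\Big|v^T\tilde Qv-h^{-2}\{2\tilde\psi(\tilde t)-\tilde\psi(\tilde t+hv)-\tilde\psi(\tilde t-hv)\}\Big| .$$
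If $\tilde Q$ is singular, replace it by the identity. Appendix B shows that, with probability tending to one,
$$\|\tilde t-\theta\|+\|\tilde Q-Q\|\le n^{-3\kappa}.\tag{2.1}$$

### 2.2. A corrected Newton step

Let $K$ be an even real Schwartz function whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $K_\omega(u)=\omega K(\omega u)$. For a batch of size $m$ and a small constant $c_0\le1$, set
$$\omega=\omega(m)=\min\{n^{1/9},(c_0m\log n/D)^{1/2}\},\qquad \hat F_t(u)=\mathbb P_m\{I\,(1,Y)^TK_\omega(u-U_t)\}.$$
This estimates $F_t=(f_t,g_tf_t)^T$, where $f_t$ is the density of $U_t$.

A step takes as input a base point $t_0$ and vectors $t_1,\dots,t_q$. For a smooth function $\phi$ of $t$, define
$$\mathcal D\phi=\sum_{l=0}^q\frac1{l!}\binom ql^{-1}\sum_{1\le j_1<\dots<j_l\le q}\partial_{t_{j_1}-t_0}\cdots\partial_{t_{j_l}-t_0}\phi(t_0).\tag{2.2}$$
If $t_1,\dots,t_q$ are independent with mean $\bar t$, the mean of $\mathcal D\phi$ is the Taylor polynomial of $\phi$ about $t_0$, evaluated at $\bar t$. Thus $\mathcal D$ lets us work at the unobserved point $\bar t$, which can be much closer to $\theta$ than any estimator is.

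For $x\in\mathbb R^2$, let $\Gamma(x)$ be $x_2/\max(x_1+\lambda,\lambda/2)$ truncated to $[-2B,2B]$, and let $\Pi=(-\Gamma^2/2,\Gamma)^T$. Define a scalar $\hat\psi$ and a vector $\hat G$ by
$$\hat\psi=\int\chi_n\,\Pi(\mathcal D\hat F)^T\mathcal D\hat F\,du,\qquad v^T\hat G=\int\chi_n\,\Pi(\mathcal D\hat F)^T\mathcal D\partial_v\hat F\,du .\tag{2.3}$$
The output of the step is
$$t^+=q^{-1}\sum_{j=1}^qt_j+\tilde Q^{-1}\hat G.\tag{2.4}$$
We call a step *plain* if $t_1=\dots=t_q=t_0$.

**Proposition 2.1.** *Fix $r\ge8$ and $A\ge1$. Let $P\in\mathcal P_d(s,B)$ with $s\ge3$ and $d\le n^{1-\delta}$, and let $n(\log n)^{-4J}\le m\le n$. Let $t_0$ be nonrandom, and let $t_1,\dots,t_q$ be i.i.d. with mean $\bar t$ and independent of the batch. Put $\xi_j=t_j-\bar t$ and $\bar\xi=q^{-1}\sum_j\xi_j$. Suppose that*
$$\|\bar t-\theta\|\le n^{-2\kappa},\qquad\|\bar t-t_0\|\le2\varepsilon_n,\qquad \sup_v\|v^T\xi_1\|_{2r}\le A(q/m)^{1/2}.\tag{2.5}$$
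*If $c_0$ is below a positive constant depending only on $r,A,B,\delta$, then*
$$\|E\hat G-\nabla\psi(\bar t)\|\le C\omega^{1-2s}+n^{-1/2-\kappa},\qquad |E\hat\psi-\psi(\bar t)|\le C\omega^{-2s}+n^{-1/2-\kappa},\tag{2.6}$$
*and both of the following are $o(m^{-1/2})$ in $L^r$:*
$$v^T\{\hat G-E\hat G-\mathbb P_mS_\theta+Q\bar\xi\},\qquad \hat\psi-E\hat\psi-(\mathbb P_m-P)\{Yg_\theta(U_\theta)-\tfrac12g_\theta(U_\theta)^2\}.\tag{2.7}$$

The proof is in Appendix C.

### 2.3. The estimator

Take two disjoint halves of the sample, each of size $m_0=\lfloor n/2\rfloor$. All batches in stages 1 and 2 below are disjoint.

1. From the second half, take $J+1$ batches of size $\lfloor m_0/(2J+2)\rfloor$. Use one for $(\tilde t,\tilde Q)$. Use the others for $J$ successive plain steps, starting at $\tilde t$. Call the result $t_0$, and keep this base point from now on.

2. Form a $q$-ary tree with levels $0,\dots,J$. Each node at level $j$ has a batch of size $m_j=\lfloor m_0/(4q)^j\rfloor$. The root uses the first half. The other nodes use at most $m_0/3$ further observations from the second half. Each leaf takes a plain step from $t_0$. Every other node applies (2.4) to the outputs of its children. Let $\hat\theta^{(1)}$ and $\hat\psi^{(1)}$ be the values of $t^+$ and $\hat\psi$ at the root.

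3. Exchange the halves, as in Schick (1986), to obtain $\hat\theta^{(2)}$ and $\hat\psi^{(2)}$. Set
$$\hat\theta=\tfrac12(\hat\theta^{(1)}+\hat\theta^{(2)}),\qquad \hat V=\hat\psi^{(1)}+\hat\psi^{(2)}-(\mathbb P_nY)^2.$$

Finally, let $\hat\Sigma$ be $m_1$ times the sample covariance matrix of the $q$ outputs at level 1 of the first tree.

**Remark 2.1.** The construction uses $B$ and $\delta$ but not $s$. Its purpose is to establish the statistical limit. The pilot requires a global optimization and the tree is large, so no claim about computational efficiency is made.

## 3. The main results

Write $\eta_n=d/(n\log n)$. Recall that $\mathcal P_d(s,B)$ requires a bounded response, sub-Gaussian covariates, smoothness $s$ in $x_1$, and a nondegenerate, well-separated maximum of $\psi$.

**Theorem 3.1.** *Fix $B\ge1$ and $\delta\in(0,1/2]$. There is a choice $c_0=c_0(B,\delta)$ such that, for every $s\ge3$, uniformly over $2\le d\le n^{1-\delta}$, $P\in\mathcal P_d(s,B)$ and nonrandom unit vectors $v$,*
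$$\big|v^T(\hat\theta-\theta)-\mathbb P_nv^TQ^{-1}S_\theta\big|\le C\eta_n^{s-1/2}+o_P(n^{-1/2}),\tag{3.1}$$
$$\big|\hat V-\mathbb P_n[(Y-EY)^2-\{Y-g_\theta(U_\theta)\}^2]\big|\le C\eta_n^{s}+o_P(n^{-1/2}),\tag{3.2}$$
*and $v^T\hat\Sigma v=v^T\Sigma v+o_P(1)$. If also $d=o(n^{1-1/(2s-1)}\log n)$ and $v^T\Sigma v$ is bounded away from zero, then*
$$\frac{\sqrt n\,v^T(\hat\theta-\theta)}{(v^T\hat\Sigma v)^{1/2}}\xrightarrow{d}N(0,1).$$

The average in (3.2) has mean $V$. For fixed $d$, $\Sigma$ is the limiting covariance in Theorem 3.1 of Akritas (2016), which is that of the infeasible estimator using the true functions $g_t$. Estimating these functions adds no first-order term to (3.1), in line with Newey's (1994) result on profiled nuisance functions.

Let $\theta_1$ denote the first coordinate of $\theta$.

**Theorem 3.2.** *For each $s\ge3$ there are $B_0,c>0$ with the following property. Let $B\ge B_0$, $\sqrt n\le d\le n$ and $n$ be large. There are finite families $\{P_z\}$ and $\{P'_z\}$ in $\mathcal P_d(s,B)$, all with $X$ standard normal and $Y\in\{-1,1\}$, such that:*

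1. *Each $P_z$ satisfies the SIM with link $\frac12\sin u$. Under $P_z'$, the regression function is a sum of two ridge functions.*
2. *For a number $V_0$ and all $z$,*
$$\theta_1(P_z)=0,\qquad \theta_1(P'_z)\ge c\eta_n^{s-1/2},\qquad V(P_z)=V_0,\qquad V(P_z')\ge V_0+c\eta_n^s.$$
3. *The uniform mixtures of $P_z^{\otimes n}$ and of $(P'_z)^{\otimes n}$ are within $1/n$ in total variation.*

For a functional $T$, let $\mathcal R_n(T)$ be the infimum of all $x$ for which some estimator $\hat T$ satisfies $P(|\hat T-T(P)|>x)\le1/4$ throughout $\mathcal P_d(s,B)$.

**Corollary 3.1.** *Fix $s\ge3$, $B\ge B_0$ and $\delta\in(0,1/2]$. Uniformly over $2\le d\le n^{1-\delta}$,*
$$\mathcal R_n(\theta_1)\asymp\frac1{\sqrt n}+\Big(\frac d{n\log n}\Big)^{s-1/2},\qquad \mathcal R_n(V)\asymp\frac1{\sqrt n}+\Big(\frac d{n\log n}\Big)^{s}.$$
*In this range, $\theta_1$ is root-$n$ estimable if and only if $d=O(n^{1-1/(2s-1)}\log n)$, and $V$ is root-$n$ estimable if and only if $d=O(n^{1-1/(2s)}\log n)$.*

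**Proof.** Theorem 3.1 gives the upper bounds. Theorem 3.2 gives the second term of each lower bound when $d\ge\sqrt n$, and for smaller $d$ that term is below $n^{-1/2}$.

For the first term, take $X$ standard normal and $Y=\pm1$. Compare $\mu=\frac12\sin x_1$ with $\frac12\sin(x_1+cw_1/\sqrt n)$ for $\theta_1$, and with $(\frac12+c/\sqrt n)\sin x_1$ for $V$. These laws belong to the class by the calculation in Section 5.1. The functionals differ by order $n^{-1/2}$, and the chi-square divergence per observation is $O(c^2/n)$. For small $c$, the laws of the samples are therefore within $1/4$ in total variation. □

**Remark 3.1.** In the setting of Theorem 3.2, consider any confidence interval for $\theta_1$ with coverage at least $1-\alpha$ on $\mathcal P_d(s,B)$. Under the first mixture, it contains both $0$ and a point at or above $c\eta_n^{s-1/2}$ with probability at least $1-2\alpha-1/n$. Hence, under some exact SIM $P_z$, its length is at least $c\eta_n^{s-1/2}$ with at least that probability.

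If the SIM and the standard normal design are assumed instead, then $E(YX)=Eg_\theta'(U_\theta)\,(1,\theta^T)^T$ [Brillinger (1983)]. The ratio $\mathbb P_n(YW_1)/\mathbb P_n(YX_1)$ is then root-$n$ consistent in every dimension, provided $|Eg_\theta'(U_\theta)|$ is bounded below, as it is under $P_z$. The extra length is thus the cost of not assuming the model.

## 4. Proof of Theorem 3.1

Condition on a pilot satisfying (2.1), and consider a step satisfying (2.5). Lemma D.1 gives
$$\nabla\psi(\bar t)=-Q(\bar t-\theta)+O(\|\bar t-\theta\|^2).$$
Together with (2.4) and (2.6), this yields
$$\|Et^+-\theta\|\le n^{-\kappa}\|\bar t-\theta\|+C\{\omega(m)^{1-2s}+n^{-1/2-\kappa}\}.\tag{4.1}$$
By (D.1), $\|v^T\bar\xi\|_r\le Cm^{-1/2}$. Since $\tilde Q^{-1}Q$ tends to the identity in operator norm, the terms in $\bar\xi$ from (2.4) and (2.7) cancel to first order. Thus
$$\|v^T(t^+-Et^+-Q^{-1}\mathbb P_mS_\theta)\|_r=o(m^{-1/2}).\tag{4.2}$$
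In particular, for large $n$,
$$\|v^T(t^+-Et^+)\|_r\le A_rm^{-1/2},\tag{4.3}$$
where $A_r\ge1$ depends only on $r$ and $B$, because $\mathcal P_d(s,B)\subset\mathcal P_d(3,B)$.

Put $r_j=8\cdot2^j$. Choose $c_0$ so that Proposition 2.1 applies with $(r,A)=(r_j,3A_{r_{j+1}})$ for all $0\le j\le J$. This choice depends only on $B$ and $\delta$. Set
$$\gamma_n=\{D/(n\log n)\}^{s-1/2}+n^{-1/2-\kappa}.$$
The last term in (4.1) is at most $L\gamma_n$ for every batch, and at most $C\gamma_n$ at the root. Note that $L\gamma_n=o(\varepsilon_n)$.

*The base point.* By (4.3), each of the first $J$ plain steps satisfies $E\|t^+-Et^+\|^2\le CD/n$, conditionally on its input. So, with probability tending to one, all of them satisfy
$$\|t^+-\theta\|\le n^{-\kappa}\|\bar t-\theta\|+\varepsilon_n/4.$$
The iterates stay within $n^{-2\kappa}$ of $\theta$, as (2.5) requires. Since $\kappa J\ge1$, we obtain $\|t_0-\theta\|\le\varepsilon_n$. Condition on such a $t_0$ as well.

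*The tree.* The outputs at level $j$ are now i.i.d.; call their mean $\bar t_j$. We claim that $\|\bar t_j-\theta\|\le\varepsilon_n$ and that (4.2) and (4.3) hold at level $j$ with $r=r_j$.

At level $J$ the steps are plain and (2.5) holds. If the claim holds at level $j+1$, then (2.5) holds at level $j$, because $m_{j+1}\ge m_j/(9q)$ and $r_{j+1}=2r_j$. In either case (4.1)–(4.3) give the claim at that level.

Iterating (4.1) gives $\|\bar t_1-\theta\|\le n^{-\kappa J}\varepsilon_n+L\gamma_n\le L\gamma_n$. At the root,
$$\|\bar t_0-\theta\|\le n^{-\kappa}L\gamma_n+C\gamma_n\le C\eta_n^{s-1/2}+o(n^{-1/2}).$$
Combine this with (4.2), remove the conditioning, and average the expansions for the two halves. This proves (3.1).

*The explained variance.* Since $\nabla\psi(\theta)=0$,
$$|\psi(\bar t_1)-\psi(\theta)|\le L\gamma_n^2=o(\eta_n^s+n^{-1/2}).$$
Proposition 2.1 at the two roots therefore gives
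$$\big|\hat\psi^{(1)}+\hat\psi^{(2)}-\mathbb P_n\{2Yg_\theta(U_\theta)-g_\theta(U_\theta)^2\}\big|\le C\eta_n^s+o_P(n^{-1/2}).$$
Subtracting $(\mathbb P_nY)^2=2(EY)\mathbb P_nY-(EY)^2+O_P(1/n)$ proves (3.2).

*Studentization.* At level 1, the $q\to\infty$ variables $\sqrt{m_1}\,v^T(t^+-\bar t_1)$ are conditionally i.i.d. By (4.2) and (4.3), they have variance $v^T\Sigma v+o(1)$ and bounded fourth moments. Hence $v^T\hat\Sigma v=v^T\Sigma v+o_P(1)$. The normal limit follows from (3.1) and Lyapunov's theorem. □

## 5. Proof of Theorem 3.2

Put
$$N=d-2,\qquad \tau^2=\frac1{24n},\qquad \omega^2=\frac{8\log n}{\tau^2N}\asymp\eta_n^{-1}.$$
For $z\in\{-1,1\}^N$, let $\beta=(0,\tau z^T)^T$, $a=(1,\beta^T)^T$ and $k_z=\omega a+\mathbf e_2$, where $\mathbf e_2$ is the second coordinate vector of $\mathbb R^d$. Then $a\perp\mathbf e_2$, and $\|a\|^2\in[1,2]$ does not depend on $z$. Define $P_z$ and $P_z'$ by the regression functions
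$$\mu_z(x)=\tfrac12\sin(a^Tx),\qquad \mu_z(x)+h_z(x),\quad\text{where}\quad h_z(x)=\omega^{-s}\cos(k_z^Tx).$$
Both take values in $(-1,1)$ for large $n$. Part 1 is immediate, and Assumptions A1–A3 hold with a constant depending only on $s$.

### 5.1. The direction and the explained variance

Let $e_t$ be the unit vector along $(1,t^T)^T$. For every $k\in\mathbb R^d$,
$$E(e^{ik^TX}\mid e_t^TX=u)=\exp\big[-\tfrac12\{\|k\|^2-(k^Te_t)^2\}+i(k^Te_t)u\big].$$
Odd and even functions of a centered normal variable are orthogonal. Hence $\psi=\psi_0$ under $P_z$ and $\psi=\psi_0+\psi_1$ under $P'_z$, where
$$\psi_0(t)=\tfrac18e^{-\|a\|^2}\sinh\{(a^Te_t)^2\},\qquad \psi_1(t)=\tfrac12\omega^{-2s}e^{-\|k_z\|^2}\cosh\{(k_z^Te_t)^2\}.$$
Lagrange's identity gives $\|a\|^2-(a^Te_t)^2\ge\|t-\beta\|^2/(1+\|t\|^2)$. Consequently
$$\psi_0(\beta)-\psi_0(t)\ge c\min(\|t-\beta\|^2,1)\qquad\text{for all }t\in\mathbb R^{d-1}.\tag{5.1}$$
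So $P_z$ satisfies A4 with $\theta=\beta$. In particular $\theta_1=0$, and $V$ has a value $V_0$ that does not depend on $z$.

The first three derivatives of $t\mapsto e_t$ are bounded by absolute constants. By (5.1), $\psi_0$ is therefore uniformly strongly concave on a ball of fixed radius about $\beta$. Also $0\le\psi_1\le\omega^{-2s}$ and $\|\nabla^2\psi_1\|\le C\omega^{4-2s}\to0$. Thus $\psi_0+\psi_1$ is strongly concave on that ball and is below its maximum by a fixed amount outside it. It has a unique maximizer $\theta$, with $\|\theta-\beta\|\le C\omega^{-s}$, and A4 holds for $P_z'$.

Consider the orthogonal map that fixes the plane spanned by $a$ and $\mathbf e_2$ and reverses its orthogonal complement. It preserves the criterion and the angle with $a$. By uniqueness, $e_\theta$ lies in that plane, so $(1,\theta^T)^T=a+\theta_1\mathbf e_2$. Along the line $a+x\mathbf e_2$,
$$(a^Te_t)^2=\frac{\|a\|^4}{\|a\|^2+x^2},\qquad (k_z^Te_t)^2=\frac{(\omega\|a\|^2+x)^2}{\|a\|^2+x^2}.$$
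The derivative of $\psi_0+\psi_1$ at $x=0$ is therefore
$$\omega^{1-2s}e^{-\omega^2\|a\|^2-1}\sinh(\omega^2\|a\|^2)\ge c\,\omega^{1-2s}.$$
The criterion is concave near $x=0$ and has bounded second derivative, so $\theta_1\ge c\,\omega^{1-2s}$.

Finally, under $P_z'$ we have $g_\beta(u)=\frac12\sin u+\omega^{-s}e^{-1/2}\cos(\omega u)$. Hence
$$V\ge\operatorname{Var}\{g_\beta(U_\beta)\}\ge V_0+c\,\omega^{-2s}.$$
This proves part 2.

### 5.2. The distance between the mixtures

Following Lindeberg's device, we replace one observation at a time. Draw $z$ uniformly. Let $H_j$ be the law of a sample whose first $j$ observations come from $P_z'$ and whose others come from $P_z$. It suffices to show that $\mathrm{TV}(H_j,H_{j-1})\le n^{-2}$.

Let $\mathcal O$ denote all observations except the $j$th. The pair $(z,\mathcal O)$ has the same law under $H_j$ and $H_{j-1}$. Given $\mathcal O$, the two densities of the $j$th observation differ by $\frac y2E\{h_z(x)|\mathcal O\}\varphi(x)$, where $\varphi$ is the standard normal density on $\mathbb R^d$.

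Let $z,z'$ be independent draws from the posterior given $\mathcal O$. By the Cauchy–Schwarz inequality,
$$4\,\mathrm{TV}(H_j,H_{j-1})^2\le E\int h_zh_{z'}\varphi\le E\exp(-\tfrac12\|k_z-k_{z'}\|^2).\tag{5.2}$$
The last step uses the product formula for cosines and $k_z^Tk_{z'}\ge0$.

Let $\mathcal C$ be the event that $z$ and $z'$ differ in at most $N/4$ coordinates. Outside $\mathcal C$,
$$\|k_z-k_{z'}\|^2\ge\omega^2\tau^2N=8\log n.$$
So (5.2) is at most $n^{-4}+\Pr(\mathcal C)$.

To bound $\Pr(\mathcal C)$, let $P_*$ have regression function $\mu_*=\frac12\sin x_1$. The chi-square divergence of either $P_z$ or $P_z'$ from $P_*$ is
$$E\frac{(\mu-\mu_*)^2}{1-\mu_*^2}\le\frac83\Big(\frac{\tau^2N}4+\omega^{-2s}\Big)\le\tau^2N .$$
Let $\mathcal L_z$ be the density of $\mathcal O$ given $z$, relative to $P_*^{\otimes(n-1)}$, and let $\bar{\mathcal L}$ be its average over $z$. Then $E_*\mathcal L_z^2\le e^{N/24}$, and
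$$\Pr(\mathcal C)=4^{-N}\sum_{(z,z')\in\mathcal C}E_*\big(\mathcal L_z\mathcal L_{z'}/\bar{\mathcal L}\big).$$
The event $\{\bar{\mathcal L}<e^{-N/24}\}$ contributes at most its probability under the mixture, which is at most $e^{-N/24}$. By Hoeffding's inequality, $\mathcal C$ contains at most a fraction $e^{-N/8}$ of all pairs. The complementary event therefore contributes at most $e^{-N/8}e^{N/24}e^{N/24}=e^{-N/24}$.

Since $N\ge\sqrt n-2$, (5.2) is at most $2n^{-4}$ for large $n$. This proves part 3. □

## Appendix A: Assumptions

Let $s\ge3$, $B\ge1$ and $\Lambda(x)=1+\max\{0,\log(1/x)\}$. The $C^s$ norm of a function with $\lfloor s\rfloor$ continuous derivatives is the largest of the suprema of its derivatives of orders $0,\dots,\lfloor s\rfloor$ and, for noninteger $s$, the $(s-\lfloor s\rfloor)$-Hölder constant of the last one. The class $\mathcal P_d(s,B)$ consists of all laws satisfying the following.

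**Assumption A1.** $|Y|\le B$, and $E\exp\{(v^TX)^2/B^2\}\le2$ for every unit $v\in\mathbb R^d$.

**Assumption A2.** Given $W=w$, $X_1$ has a density $p(x|w)\in(0,B]$ with $\lceil s\rceil$ continuous derivatives in $x$, and $|\partial_x^jp|\le Bp\Lambda(p)^j$ for $1\le j\le\lceil s\rceil$.

**Assumption A3.** $\|\mu(\cdot,w)\|_{C^s(\mathbb R)}\le B$ for every $w$.

**Assumption A4.** There is a $\theta$ with $\|\theta\|\le B$ such that
$$\psi(\theta)-\psi(t)\ge B^{-1}\min(\|t-\theta\|^2,1)\qquad\text{for all }t\in\Theta=\{\|t\|\le B+1\}.$$

No smoothness in $w$ is required, and $W$ may be discrete. For suitable $B$, Assumption A2 and the covariate condition in A1 cover all centered normal designs whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. The densities are not bounded below, and the target is untrimmed. The tail conditions in A1 are stronger than the moment conditions of Akritas (2016).

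## Appendix B: Proof of (2.1)

The class $\mathcal G$ has an $n^{-1/4}$-net in the supremum norm with log-cardinality at most $C\sqrt n\log n$. The ball $\Theta$ has an $n^{-1}$-net with log-cardinality at most $Cd\log n$. Moving to these nets changes $I\{Y\gamma(U_t)-\gamma(U_t)^2/2\}$ by at most $Cn^{-1/4}$. By Hoeffding's inequality and a union bound, its empirical and population means differ by at most $C\varepsilon_n$, uniformly in $(t,\gamma)$, with probability tending to one.

Up to a negligible term, the population mean is $\psi(t)-\frac12E(g_t-\gamma)^2(U_t)$. By Lemma D.2, $\gamma=\chi_ng_tf_t/(f_t+\lambda)$ belongs to $\mathcal G$. For this choice, $E(g_t-\gamma)^2(U_t)\le L\lambda$. Hence, with probability tending to one,
$$\sup_\Theta|\tilde\psi-\psi|\le n^{-24\kappa}.$$

Assumption A4 now gives $\|\tilde t-\theta\|\le Cn^{-12\kappa}$. Since $\psi$ has bounded third derivatives, the second difference defining $\tilde Q$ is within $C(h+n^{-24\kappa}h^{-2})\le Cn^{-8\kappa}$ of $v^TQv$, for all $v$. The minimizing property of $\tilde Q$ gives $\|\tilde Q-Q\|\le Cn^{-8\kappa}$. □

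## Appendix C: Proof of Proposition 2.1

We treat both statistics together. For $\iota=0$, let $\partial$ be the identity and $\hat\Phi=\hat\psi$. For $\iota=1$, let $\partial=\partial_v$ and $\hat\Phi=v^T\hat G$. Write $f,g,U,F$ and $H=\partial F$ for the values at $\bar t$, and put $f_\lambda=f+\lambda$ and $\ell=\Lambda(f_\lambda)$. Lemma D.1 gives
$$\partial\psi(\bar t)=\int b_0^TH,\qquad b_0=(-g^2/2,g)^T.\tag{C.1}$$
We shall use the bounds $n^{10\kappa}\le\omega\le n^{1/9}$, $D/m\le Ln^{-50\kappa}$ and $\kappa\le1/100$.

**Step 1: A Taylor inequality.** Put $F_\omega=K_\omega*F$ and $H_\omega=K_\omega*H$. By Lemma D.2,
$$\|F_\omega-F\|\le C\omega^{-s}f_\lambda\ell^C,\qquad \|H_\omega-H\|\le C\omega^{\iota-s}f_\lambda\ell^C.\tag{C.2}$$
The gradients of $(x,y)\mapsto\Pi(x)^Ty$ in $x$ and in $y$, at $(F,H)$, are
$$a=\frac{H_2-\Gamma(F)H_1}{f_\lambda}\,(-\Gamma(F),1)^T,\qquad b=\Pi(F).$$
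In the notation of Lemma D.2, $a\in\mathcal H^{s-\iota}$ and $b\in\mathcal H^s$. Let $a_\omega,b_\omega$ be the gradients at $(F_\omega,H_\omega)$.

Within distance $f_\lambda/4$ of $F$, neither truncation in $\Gamma$ is active, and the $j$th derivatives of $\Pi$ are $O(f_\lambda^{-j})$. Hence
$$\|a_\omega-a\|\le L\omega^{-2},\qquad\|b_\omega-b\|\le L\omega^{-3}.\tag{C.3}$$
Moreover, for all $\Delta,\Delta'\in\mathbb R^2$,
$$\big|\Pi(F+\Delta)^T(H+\Delta')-b^TH-a^T\Delta-b^T\Delta'\big|\le C\,\frac{\ell^C\|\Delta\|^2+\|\Delta\|\|\Delta'\|}{f_\lambda}.\tag{C.4}$$
For $\|\Delta\|\le f_\lambda/8$ this is Taylor's theorem. For larger $\Delta$ it follows from the boundedness of $\Pi$ and from $\|H\|\le Cf_\lambda\ell^C$. The same inequality holds with $F_\omega,H_\omega,a_\omega,b_\omega$ in place of $F,H,a,b$.

**Step 2: The smoothing bias.** We have $\|b-b_0\|\le C\lambda/f_\lambda$, and $\int_{|u|>\log n}\|H\|$ is negligible. So (C.1) gives $|\int\chi_nb^TH-\partial\psi(\bar t)|\le L\lambda$.

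Apply (C.4) with $\Delta=F_\omega-F$ and $\Delta'=H_\omega-H$. By (C.2) and (D.6), the integral of $\chi_n$ times the remainder is $O(\omega^{\iota-2s})$.

Since $K_{\omega/2}*K_\omega=K_{\omega/2}$, the first linear term is
$$\int\chi_na^T(F_\omega-F)=\int\{\chi_na-K_{\omega/2}*(\chi_na)\}^T(F_\omega-F).$$
The part over $|u|>3\log n$ is negligible. By Lemma D.2, the rest is $O(\omega^{\iota-s}\omega^{-s})$. The same argument bounds $\int\chi_nb^T(H_\omega-H)$ by $C\omega^{-s}\omega^{\iota-s}$. Thus $\Phi_\omega=\int\chi_n\Pi(F_\omega)^TH_\omega$ satisfies
$$|\Phi_\omega-\partial\psi(\bar t)|\le C\omega^{\iota-2s}+L\lambda.\tag{C.5}$$

**Step 3: Linearization.** Now put $\Delta=\mathcal D\hat F-F_\omega$ and $\Delta'=\mathcal D\partial\hat F-H_\omega$. Lemma D.4 gives
$$\|\Delta(u)\|_{2r}\le Ln^\kappa\omega^{3/2}(f_\lambda/m)^{1/2},\qquad \|\Delta'(u)\|_{2r}\le Ln^\kappa\omega^{5/2}(f_\lambda/m)^{1/2}.$$
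Apply (C.4) at $(F_\omega,H_\omega)$. The integrated remainder has $L^r$ norm at most
$$Ln^{2\kappa}\omega^4/m\le Ln^{-1/2-3\kappa}.$$
By (C.3), replacing $a_\omega,b_\omega$ with $a,b$ in the linear terms costs at most $Ln^\kappa\omega^{-1/2}m^{-1/2}\le Ln^{-1/2-4\kappa}$.

Set $\alpha=K_\omega*(\chi_na)$ and $\beta=K_\omega*(\chi_nb)$. These functions are held fixed as $t$ varies. Define
$$\phi_t=(1,Y)\{\alpha(U_t)+(v^TW)^\iota\beta^{(\iota)}(U_t)\}.$$
Interchanging the integral with $\mathcal D$ and $\mathbb P_m$, we obtain
$$\big\|\hat\Phi-\Phi_\omega-\{\mathcal D\mathbb P_m(I\phi)-P\phi_{\bar t}\}\big\|_r\le Ln^{-1/2-3\kappa}.\tag{C.6}$$

The function $\phi_t$ is a sum of four terms of the type in Lemma D.3. Therefore $\mathcal D\mathbb P_m(I\phi)=\sum_{k=0}^qT_k$ up to a negligible error, where
$$T_0=\mathbb P_m(I\phi_{\bar t}),\qquad T_1=\bar\xi^T\mathbb P_m(I\nabla\phi_{\bar t}),\qquad ET_k=0\quad(k\ge1).$$
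The term in braces in (C.6) thus has negligible mean. Together with (C.5), this proves (2.6).

Because $s\ge3$, the functions $\alpha$ and $\beta^{(\iota)}$ and their first two derivatives are bounded by $L$. By Bernstein's inequality, their $k$th derivatives are bounded by $L\omega^{k-2}$ for $k\ge2$. Lemma D.3 then gives
$$\sum_{k\ge2}\|T_k\|_r\le LD^{-1/2}(D/m)\,n^\kappa=o(m^{-1/2}).\tag{C.7}$$

**Step 4: The terms $T_0$ and $T_1$.** Put $a_0=f^{-1}(H_2-gH_1)(-g,1)^T$. This is zero for $\iota=0$ and equals $(\partial_vg)(-g,1)^T$ for $\iota=1$.

By the tail bound in Lemma D.1, $\chi_n=1$ in a neighborhood of $\{f\ge\lambda^{1/2}\}$. Since $\Gamma(F)=gf/f_\lambda$, Lemmas D.1 and D.2 show that, on this set,
$$\|\alpha-a_0\|+\|\beta-b_0\|+\|\beta'-b_0'\|\le L(\omega^{-2}+\lambda^{1/2}).$$
The probability that $U$ falls outside this set is at most $\lambda^{1/4}\int f^{1/2}\le C\lambda^{1/4}$. All six functions, evaluated at $U$, have every fixed moment bounded by $L$. So the three differences tend to zero in every $L^k(P)$, $k<\infty$.

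It follows that $I\phi_{\bar t}$ is within $o(1)$ in $L^r$ of
$$(1,Y)\{a_0(U)+(v^TW)^\iota b_0^{(\iota)}(U)\}=\begin{cases}Yg(U)-g(U)^2/2,&\iota=0,\\ v^TS_{\bar t},&\iota=1.\end{cases}$$
By Lemma D.1, $\bar t$ can be replaced by $\theta$ on the right at a further cost $o(1)$. By (D.1), $T_0-ET_0$ equals the empirical term in (2.7), up to $o(m^{-1/2})$ in $L^r$.

Next, differentiation of $P\phi_t$ and of (C.1) gives
$$P\partial_{v'}\phi_{\bar t}=\int(\alpha^T\partial_{v'}F+\beta^T\partial_{v'}H),\qquad \partial_{v'}\partial\psi(\bar t)=\int(a_0^T\partial_{v'}F+b_0^T\partial_{v'}H).$$
Since $\|\partial_{v'}F\|+\|\partial_{v'}H\|\le Cf\Lambda(f)^C$, these differ by $o(1)$, uniformly in $v'$. Also, $\|\mathbb P_m(I\nabla\phi_{\bar t})-P\nabla\phi_{\bar t}\|$ has $L^r$ norm at most $L(D/m)^{1/2}$, by (D.1) applied to each coordinate.

The vector $\bar\xi$ is independent of the batch and satisfies $\|v'^T\bar\xi\|_r\le Cm^{-1/2}$. Hence
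$$\|T_1-\bar\xi^T\nabla\partial\psi(\theta)\|_r=o(m^{-1/2}).$$
Here $\nabla\partial\psi(\theta)$ is $0$ for $\iota=0$ and $-Qv$ for $\iota=1$. With (C.6) and (C.7), this proves (2.7). □

## Appendix D: Some lemmas

We use three known inequalities. For $r\ge2$ and martingale differences $d_j$ [Rio (2009)],
$$\Big\|\sum_jd_j\Big\|_r^2\le(r-1)\sum_j\|d_j\|_r^2.\tag{D.1}$$
For $r\ge2$ and $\phi\in L^r(P)$ [Rosenthal (1970)],
$$\|(\mathbb P_m-P)\phi\|_r\le C_r(m^{-1/2}\|\phi\|_2+m^{1/r-1}\|\phi\|_r).\tag{D.2}$$
Bernstein's inequality states that $\|\gamma'\|_\infty\le\omega\|\gamma\|_\infty$ if $\gamma$ is bounded and its Fourier transform is supported in $[-\omega,\omega]$.

**Lemma D.1.** *Under A1–A3, the following hold uniformly in $t\in\Theta$. Derivatives in $t$ are taken along unit vectors.*

1. *All partial derivatives of $F_t(u)$ in $(u,t)$ of order at most $\lfloor s\rfloor$ are bounded by $Cf_t\Lambda(f_t)^C$. For noninteger $s$, those of order $\lfloor s\rfloor$ are $(s-\lfloor s\rfloor)$-Hölder in $u$ on any interval of length at most one, with constant $C\sup f_t\Lambda(f_t)^C$, the supremum being over that interval.*
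2. *$f_t(u)\le Ce^{-u^2/C}$.*
3. *$\psi$ has three bounded derivatives, and $\nabla\psi(t)=ES_t$. For every finite $r$, the maps $t\mapsto g_t(U_t)$ and $t\mapsto v^TS_t$ are bounded and Lipschitz in $L^r(P)$.*

**Proof.** Put $\pi=p(u-t^TW|W)$ and $f=f_t(u)=E\pi$. For fixed $k,l$ and unit vectors $v_i$, we claim that
$$E\Big\{\pi\Lambda(\pi)^k\prod_{i\le l}|v_i^TW|\Big\}\le Cf\Lambda(f)^C.\tag{D.3}$$
Where $\pi\le\min(f,1)^2$, we have $\pi\Lambda(\pi)^k\le C\sqrt\pi\le Cf$. The event $\max_i|v_i^TW|>2B\Lambda(f)^{1/2}$ has probability at most $Cf^4$, so it contributes at most $Cf$ by the Cauchy–Schwarz inequality. Everywhere else, the integrand is at most $C\pi\Lambda(f)^C$. This proves (D.3).

Now $F_t(u)=E\{(p,\mu p)^T(u-t^TW,W)\}$. Differentiating under the expectation and applying (D.3) gives the derivative bounds. For $k=\lfloor s\rfloor<s$ and $x<x'$, Leibniz's rule gives
$$|\partial_x^k(\mu p)(x',w)-\partial_x^k(\mu p)(x,w)|\le B|x'-x|^{s-k}p(x|w)+C\int_x^{x'}p\Lambda(p)^{k+1}.$$
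The same holds with $\mu\equiv1$. Another use of (D.3) completes part 1.

Since $f_t$ and $f_t'$ are bounded, $P(|U_t-u|\le1)\ge cf_t(u)^2$. Part 2 follows from A1.

By the quotient rule, the partial derivatives of $g_t(u)$ up to order three are bounded by $C\Lambda(f_t)^C$. Those of $g_t^2f_t$ are bounded by $Ce^{-u^2/C}$, so $\psi=\frac12\int g_t^2f_t$ has three bounded derivatives. By part 2, $\Lambda\{f_t(U_t)\}$ has bounded moments of every order. So do the first two directional derivatives of $t\mapsto g_t(U_t)$. Integration along segments gives the Lipschitz bounds and justifies differentiating $\psi(t)=E\{Yg_t(U_t)-g_t(U_t)^2/2\}$. □

For the next lemma, fix $t\in\Theta$ and put $f_\lambda=f_t+\lambda$, $\ell=\Lambda(f_\lambda)$ and $N_u=[u-n^{-\kappa},u+n^{-\kappa}]$. Write $\phi\in\mathcal H^\nu$ if $\|\phi\|_{C^\nu(N_u)}\le C\ell(u)^C$ for all $u$. Write $\phi\in f_\lambda\mathcal H^\nu$ if this holds with an extra factor $f_\lambda(u)$ on the right. The class $\mathcal H^\nu$ is closed under sums and products.

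**Lemma D.2.** *Under A1–A3, $f_\lambda$ varies by at most a factor two on each $N_u$, and*
$$F_t\in f_\lambda\mathcal H^s,\qquad \partial_vF_t\in f_\lambda\mathcal H^{s-1},\qquad F_t/f_\lambda\in\mathcal H^s,\qquad \partial_vF_t/f_\lambda\in\mathcal H^{s-1}.\tag{D.4}$$
*If $n^{9\kappa}\le\omega\le n$ and $\phi\in\mathcal H^\nu$, then*
$$|K_\omega*\phi-\phi|\le C\omega^{-\nu}\ell^C,\tag{D.5}$$
*with an extra factor $f_\lambda$ if $\phi\in f_\lambda\mathcal H^\nu$. For each fixed $k$,*
$$\int_{|u|\le3\log n}f_\lambda\ell^k\,du\le C.\tag{D.6}$$

**Proof.** For $0<x\le y$ we have $x\Lambda(x)^k\le Cy\Lambda(y)^k$. The bounds in Lemma D.1 therefore hold with $f_\lambda\ell^C$ on the right. In particular $|(\log f_\lambda)'|\le L$. This gives the first assertion and, with the quotient rule, (D.4).

All moments of $K$ of positive order vanish. Expand $\phi$ about $u$. On $N_u$, the Taylor remainder contributes the right side of (D.5). The contribution from outside $N_u$ is negligible, because $K$ is a Schwartz function and $\omega n^{-\kappa}\ge n^{8\kappa}$.

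Finally, $f_\lambda\ell^k\le C(f_t^{1/2}+\lambda^{1/2})$, which gives (D.6). □

Let $\mathsf e_k(x_1,\dots,x_q)$ be the average of $\prod_{j\in\mathcal S}x_j$ over the subsets $\mathcal S$ of size $k$.

**Lemma D.3.** *Assume the conditions of Proposition 2.1, and let $2\le r'\le2r$. Let $\zeta$ be one of $1$, $Y$, $v^TW$, $Yv^TW$. Let $\gamma$ satisfy $\|\gamma\|_\infty\le n$ and have Fourier transform supported in $[-\omega,\omega]$. Then, up to a negligible error in $L^{r'}$,*
$$\mathcal D\mathbb P_m\{I\zeta\gamma(U_t)\}=\sum_{k=0}^qT_k,\qquad T_k=\frac1{k!}\mathbb P_m\{I\zeta\gamma^{(k)}(U_{\bar t})\,\mathsf e_k(\xi_1^TW,\dots,\xi_q^TW)\}.$$
*Put $\rho=4AB(2er)^{1/2}(D/m)^{1/2}$. For $k\ge1$ we have $ET_k=0$ and*
$$\|T_k\|_{r'}\le\frac{C\rho^k}{\sqrt{k!}}\Big\{D^{-1/2}\|\zeta\gamma^{(k)}(U_{\bar t})\|_2+m^{1/r'-1}\|\zeta\gamma^{(k)}(U_{\bar t})\|_{r'}\Big\}.\tag{D.7}$$
*Moreover, if $c_0$ is small enough in terms of $r,A,B,\delta$, then*
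$$\sum_{k\ge0}(2\omega\rho)^k/\sqrt{k!}\le\sqrt2\,n^\kappa.\tag{D.8}$$

**Proof.** Put $\zeta_k=I\zeta\gamma^{(k)}(U_{\bar t})$ and $M_{\mathcal S}=\mathbb P_m(\zeta_k\prod_{j\in\mathcal S}\xi_j^TW)$. Each $M_{\mathcal S}$ is linear in each of its centered arguments, so $ET_k=0$.

Grouping the subsets by their largest element makes $\sum_{|\mathcal S|=k}M_{\mathcal S}$ a sum of martingale differences. Each difference is, given the batch and its last argument, a sum of the same kind of order $k-1$. Applying (D.1) $k$ times, and using $\binom qk\ge(q/k)^k$ and $k^k\le e^kk!$, we get
$$\|T_k\|_{r'}\le\frac{(er'/q)^{k/2}}{\sqrt{k!}}\,\|M_{\{1,\dots,k\}}\|_{r'}.\tag{D.9}$$

Put $\sigma=A(q/m)^{1/2}$ and $R=4B\sqrt D$. For $\|w\|\le R$, independence gives $\|\prod_{j\le k}\xi_j^Tw\|_{r'}\le(\sigma R)^k$. Split $\mathbb P_m$ as $P+(\mathbb P_m-P)$, where $P$ integrates over the observation only.

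The first part of $M_{\{1,\dots,k\}}$ is $\xi_1^TP(W\zeta_k\prod_{j=2}^k\xi_j^TW)$. The vector multiplying $\xi_1$ is independent of $\xi_1$. By A1, its length is at most $B\|\zeta_k\prod_{j=2}^k\xi_j^TW\|_{L^2(P)}$. By Minkowski's integral inequality, this part has $L^{r'}$ norm at most $B\sigma(\sigma R)^{k-1}\|\zeta_k\|_2$.

For the second part, apply (D.2) given the $\xi_j$, and then Minkowski's inequality. This gives the bound
$$C(\sigma R)^k(m^{-1/2}\|\zeta_k\|_2+m^{1/r'-1}\|\zeta_k\|_{r'}).$$
Since $D\le m$, (D.7) follows from (D.9).

The Cauchy–Schwarz inequality gives $\sum_kx^k/\sqrt{k!}\le\sqrt2e^{x^2}$. Also $(2\omega\rho)^2\le128erA^2B^2c_0\log n$. This proves (D.8).

It remains to prove the expansion. Put $x=(\bar t-t_0)^TW$. The identity
$$\mathsf e_l(x+y_1,\dots,x+y_q)=\sum_{k\le l}\binom lkx^{l-k}\mathsf e_k(y_1,\dots,y_q)$$
and (2.2) show that
$$\mathcal D\gamma(U_t)=\sum_{k=0}^q\frac{\mathsf e_k(\xi_1^TW,\dots,\xi_q^TW)}{k!}\sum_{j=0}^{q-k}\frac{\gamma^{(k+j)}(U_{t_0})x^j}{j!}.$$
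With $l=q+1-k$, the inner sum differs from $\gamma^{(k)}(U_{\bar t})$ by at most $n\omega^{q+1}|x|^l/l!$, by Bernstein's inequality.

For fixed $\|w\|\le R$, the argument for (D.9) gives $\|\mathsf e_k\|_{r'}/k!\le\rho^k/\sqrt{k!}$. By A1,
$$\|\zeta x^l\|_{r'}/l!\le(C\|\bar t-t_0\|)^l/\sqrt{l!}.$$
Both $\omega\rho$ and $\omega\|\bar t-t_0\|$ are $O(\log n)$, and $k!\,l!\ge2^{-q-1}(q+1)!$. The total error is therefore at most $n(q+1)(C\log n/\sqrt q)^{q+1}$, which is negligible. □

**Lemma D.4.** *Under the conditions of Proposition 2.1, and in the notation of Appendix C, for $\iota\in\{0,1\}$ and all $u$,*
$$\|\mathcal D\partial\hat F(u)-K_\omega*\partial F(u)\|_{2r}\le Ln^\kappa\omega^{\iota+3/2}\{f_\lambda(u)/m\}^{1/2}.$$

**Proof.** Apply Lemma D.3 with $r'=2r$, with $\gamma$ the $\iota$th derivative of $K_\omega(u-\cdot)$, and with $\zeta=(v^TW)^\iota$ or $Y(v^TW)^\iota$.

Integration by parts in the Fourier integral gives $|K^{(k)}(x)|\le C_M2^k(1+|x|)^{-M}$ for all $k$ and $M$. By (D.3), $E(\zeta^2|U=x)f(x)\le Lf_\lambda(x)$. Integrating separately over $N_u$ and its complement gives, uniformly in $k$,
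$$\|\zeta\gamma^{(k)}(U)\|_2\le L(2\omega)^{k+\iota}\{\omega f_\lambda(u)\}^{1/2},\qquad\|\zeta\gamma^{(k)}(U)\|_{2r}\le C(2\omega)^{k+\iota}\omega.$$
Since $2r\ge16$, we have $m^{1/(2r)-1}\omega\le(\omega\lambda/m)^{1/2}$. So the second terms in (D.2) and (D.7) are absorbed by the bounds on the first.

By (D.7) and (D.8),
$$\sum_{k\ge1}\|T_k\|_{2r}\le LD^{-1/2}\,\omega\rho\,n^\kappa\,\omega^{\iota+1/2}f_\lambda(u)^{1/2},$$
which is of the stated order. By (D.2), $T_0-ET_0$ satisfies the same bound. Finally, $ET_0$ differs negligibly from the corresponding component of $K_\omega*\partial F(u)$. □
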